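# Beyond the BP Dependency Function: Which Further Properties Can a Generic Measure of Dependence Have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berkelmans, Bhulai, van der Mei and Pries listed eight properties of an ideal dependency function and constructed a function that has them all. Their function can equal 1 when $Y$ is not a function of $X$, and it does not reduce to the absolute correlation for normal pairs. We show that either shortcoming can be removed while keeping all eight properties, on arbitrary measurable spaces, but that no function removes both. We construct a family $\mathrm{Dep}_\theta$, $0\le\theta<1$. For $\theta>0$, the value 1 occurs only under functional dependence, and $1-\mathrm{Dep}_\theta$ is comparable to the smallest prediction error. For $\theta=0$, the function equals $|\rho|$ for normal pairs, is the limit of its discretizations, and has a symmetric numerator. Each of these three properties forces the value 1 at some pair for which every prediction of $Y$ is almost surely wrong. We also characterize the original function axiomatically.

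## 1. Introduction

When Rényi [17] drew up his postulates in 1959, he considered requiring that a measure of dependence equal 1 *only* under strict dependence. He decided that "this condition is rather restrictive, and it is better to leave it out". More than sixty years later, Berkelmans, Bhulai, van der Mei and Pries [2] revised the postulates for a directed measure and made the same decision. They also dropped Rényi's requirement that the measure equal the absolute correlation for a normal pair. Their main result is that the resulting eight properties are met by one function, the *Berkelmans–Pries (BP) dependency function*.

Why might one want the omitted requirements back? Suppose an analyst deletes a variable because its dependency on another is 1. If $U,V$ are independent and uniform, the BP dependency of $Y=(U,V)$ on $X=U$ is 1, and deleting $Y$ loses $V$ entirely. Agreement with the correlation serves another purpose: it gives intermediate scores a familiar scale.

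Did these requirements have to be left out? We answer this question with three results.

- We construct dependency functions with strictly longer lists of properties than the BP function. Some add "1 if and only if $Y$ is a function of $X$", in a quantitative form. Another adds agreement with the correlation, while keeping consistency under discretization and a symmetric numerator (Theorem 1).
- We prove that these are exactly the two maximal ways of adding the four properties just named (Theorem 2).
- We identify three conditions under which the BP function is the only function with the eight properties (Theorem 3).

Section 2 states the properties and Section 3 reviews earlier measures. The new functions are defined in Section 4 and their properties are verified in Section 5. Section 6 gives the impossibility and uniqueness results, and Section 7 discusses what remains open. The longer proofs are in the appendix.

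## 2. Desired Properties of a Dependency Function

Random variables (RVs) take values in arbitrary measurable spaces. We do not distinguish a RV from the same RV viewed in a larger space. We use the following terms.

- A RV is *trivial* if its law takes only the values 0 and 1. On a standard Borel space this means that it is a.s. constant.
- A RV is *continuous* if its state space is standard Borel and it has no point masses.
- $Y$ is *determined by* $X$ if every event in $\sigma(Y)$ a.s. equals an event in $\sigma(X)$. For standard Borel $Y$ this means that $Y=f(X)$ a.s. for a measurable $f$.
- An *isomorphism* is a measurable bijection with a measurable inverse.

A *dependency function* $D(Y|X)$ is a function of the joint law of $(X,Y)$. Table 1 gives the properties of [2], with the labels used there.

**Table 1.** The eight properties of [2].

| Label | Property |
|---|---|
| II.1 | $D(Y\vert X)\ne D(X\vert Y)$ for some pair. |
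| II.2 | $0\le D(Y\vert X)\le1$. |
| II.3 | $D(Y\vert X)=0$ if and only if $X$ and $Y$ are independent. |
| II.4 | $D(Y\vert X)=1$ if $Y$ is determined by $X$. |
| II.5 | If $Y_1,\dots,Y_N,S$ are independent, $S\in\{1,\dots,N\}$ and $\mathbb P(S=i)=p_i$, then $D(Y_i\vert Y_S)=p_i$ for nontrivial $Y_i$. |
| II.6 | $D(Y\vert X)$ is defined for RVs of every type, provided $Y$ is nontrivial. |
| II.7 | $D(g(Y)\vert f(X))=D(Y\vert X)$ for isomorphisms $f,g$. |
| II.8 | $D(Y\vert f(X))\le D(Y\vert X)$ for measurable $f$. |

This list was distilled from twenty-two earlier proposals, labelled I.1–22 in [2]. Read as statements about the dependency of $Y$ on $X$, all but I.8, I.12 and I.22 either follow from Table 1 or directly contradict it. We consider those three, together with a weakened form of symmetry (I.13).

**Desired property III.1 (Dependency 1 only under functional dependence):**
If $D(Y|X)=1$, then $Y$ is determined by $X$. Together with II.4, this is I.8.

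**Desired property III.2 (Consistency under discretization):**
Call $X_n=a_n(X)$ an *exhausting sequence* for $X$ if the $a_n$ induce successively finer finite measurable partitions that generate the $\sigma$-algebra of the state space. For nontrivial $Y$ and all exhausting sequences, we require
$$D(Y_n|X_n)\to D(Y|X).$$
This is a precise version of I.12.

**Desired property III.3 (Symmetric numerator):**
There are numbers $H(Y)\in(0,\infty)$, depending only on the law of $Y$, such that
$$H(Y)D(Y|X)=H(X)D(X|Y)$$
for all nontrivial $X,Y$. The asymmetry then comes from the normalization alone.

**Desired property III.4 (Agreement with the correlation):**
If $(X,Y)$ is bivariate normal with correlation $\rho$, then $D(Y|X)=|\rho|$. This is I.22.

## 3. Assessment of Existing Dependency Measures

Let $\Delta_{X,Y}=\mu_{X,Y}-\mu_X\times\mu_Y$ be the joint law minus the product of the marginals. Put
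$$\beta(X,Y)=\sup_A\Delta_{X,Y}(A),\qquad h(Y)=\beta(Y,Y),\qquad \mathrm{BP}(Y|X)=\frac{\beta(X,Y)}{h(Y)}.$$
The quantity UD of [2] is $2\beta$. Besides II.1–8, the BP function has III.2 (Lemma 1 below) and III.3. It fails III.1 and III.4.

The maximal correlation [8, 17] and the Hellinger correlation [9] satisfy III.4, but they are symmetric and fail III.1. Li [14] discusses why symmetric measures take their maximum too often, and proposes directed postulates that include III.1. Those postulates ask for invariance under bijections of $X$ only.

Property III.1 does hold for the coefficients of Trutschnig [20], of Dette, Siburg and Stoimenov [6] and Chatterjee [5], and for more recent families [1, 18]. Borgonovo et al. [4] explain the role of convexity in obtaining it. These coefficients use an order or a kernel on the values of $Y$, so they do not provide II.7 for general $Y$. Measures that ignore labels, such as Goodman and Kruskal's $\tau$ [10] and the recent coefficient of [13], are designed for categorical $Y$.

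**Table 2.** Earlier measures and those of this paper.

| Measure | All of II.1–8 | III.1 | III.4 |
|---|---|---|---|
| Maximal and Hellinger correlations | ✗ (II.1) | ✗ | ✓ |
| Chatterjee's coefficient | ✗ (II.7) | ✓ | ✗ |
| Goodman–Kruskal $\tau$ | ✗ (II.6) | ✓ | not applicable |
| BP function | ✓ | ✗ | ✗ |
| $\mathrm{Dep}_\theta$, $0<\theta<1$ | ✓ | ✓ | ✗ |
| $\mathrm{Dep}_0$ | ✓ | ✗ | ✓ |

We know of no earlier function that combines II.1–8 with III.1 or with III.4. The closest impossibility result we know is due to Móri and Székely [15], who show that invariance under all one-to-one maps rules out weak continuity. Measure-preserving rearrangements are also the tool of [19]. Our Theorem 2 uses such rearrangements too, but it does not assume weak continuity.

## 4. The New Dependency Functions

The functions are built from two parts. The first is symmetric and detects dependence of any kind. The second measures how well $Y$ can be predicted exactly.

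### 4.1 Definition of the symmetric part

Let $a(X,Y)=\int\sqrt{d\mu_{X,Y}\,d(\mu_X\times\mu_Y)}$ be the Hellinger affinity. Following Geenens and Lafaye de Micheaux [9], define $r=r(X,Y)\in[0,1]$ by
$$a(X,Y)=\frac{2(1-r^2)^{1/4}}{(4-r^2)^{1/2}}.\tag{1}$$
The right side is continuous and strictly decreasing from 1 to 0. It is the affinity of a normal pair with correlation $\pm r$ [9, Section 4], so $r=|\rho|$ for normal pairs.

By itself, $r$ violates II.5. We damp it with a version of Dobrushin's coefficient [7],
$$\eta(X|Y)=\sup_{A,B,B'}\big\{\mathbb P(X\in A\mid Y\in B)-\mathbb P(X\in A\mid Y\in B')\big\}\in[0,1],$$
where $B,B'$ have positive probability. This coefficient is at most $p_i$ in the setting of II.5, yet equals 1 for every dependent normal pair. Define
$$J(X,Y)=\max\big\{\beta(X,Y),\ h(X)\,h(Y)\,\eta(X|Y)\,\eta(Y|X)\,r(X,Y)\big\}.\tag{2}$$

### 4.2 Definition of the prediction part

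First let $Y$ be real-valued and nontrivial. Let $Y'$ be a copy of $Y$ independent of $(X,Y)$. With $f$ ranging over real measurable functions, put
$$\kappa(X,Y)=\sup_f\big\{\mathbb P(f(X)=Y)-\mathbb P(f(X)=Y')\big\},\tag{3}$$
$$\mathrm{Err}(Y|X)=\inf_f\ \mathbb P\big(f(X)\ne Y\mid Y\ne Y'\big).\tag{4}$$
For categorical $Y$, the expression in braces divided by $h(Y)$ is the multicategory Peirce (or Hanssen–Kuipers) skill score of the forecast $f(X)$, which goes back to [16]. If $Y$ is continuous, or uniform on a finite set, the conditioning in (4) has no effect and $\mathrm{Err}$ is the ordinary smallest error probability.

For general nontrivial $Y$, call a real RV $Z=b(Y)$ *faithful* if $h(Z)=h(Y)$, and put
$$\kappa(X,Y)=\inf_{Z\text{ faithful}}\kappa(X,Z),\qquad \mathrm{Err}(Y|X)=\sup_{Z\text{ faithful}}\mathrm{Err}(Z|X).\tag{5}$$
Appendix A.2 shows that faithful RVs exist and that (5) agrees with (3) and (4) for real $Y$. Since (5) depends on $Y$ only through $\sigma(Y)$, a standard Borel $Y$ may be replaced by any injective Borel coding in $\mathbb R$.

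### 4.3 Definition of the dependency functions

For $0\le\theta<1$ and nontrivial $Y$, define
$$\mathrm{Dep}_\theta(Y|X)=\frac{(1-\theta)J(X,Y)+\theta\,\kappa(X,Y)}{h(Y)}.$$

**Example 1.** Let $Y$ be uniform on $(-1,1)$ and $X=Y^2$. This pair is used in [2] to argue against III.1. Here $J=h(Y)=1$ and $\kappa=1/2$, so $\mathrm{Dep}_\theta(Y|X)=1-\theta/2$. For the pair $Y=(U,V)$, $X=U$ of the introduction, $\kappa=0$ and the score is $1-\theta$. The BP function gives 1 in both cases.

## 5. Properties of the New Dependency Functions

**Theorem 1.** *For every $\theta\in[0,1)$, the function $\mathrm{Dep}_\theta$ satisfies II.1–8 on arbitrary measurable spaces. Moreover:*

*(a) For $\theta>0$ it satisfies III.1, and*
$$\theta\,\mathrm{Err}(Y|X)\le1-\mathrm{Dep}_\theta(Y|X)\le2\,\mathrm{Err}(Y|X).\tag{6}$$

*(b) For $\theta=0$ it satisfies III.2, III.3 and III.4, and it equals 1 exactly when the BP function does.*

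The rest of this section proves the theorem. Lemmas 1 and 2 in the appendix, together with (2), give
$$0\le\kappa(X,Y)\le\beta(X,Y)\le J(X,Y)\le\min\{h(X),h(Y)\},\tag{7}$$
$$\mathrm{Err}(Y|X)\le1-\frac{\kappa(X,Y)}{h(Y)}\le2\,\mathrm{Err}(Y|X).\tag{8}$$
They also show that $\mathrm{Err}(Y|X)=0$ if and only if $Y$ is determined by $X$.

**Properties II.2 and II.6 (Range and applicability):** By Lemma 1, $h(Y)>0$ for nontrivial $Y$. The range follows from (7).

**Property II.3 (Independence):** Under independence $\beta=\eta=0$, so $J=\kappa=0$. Otherwise $\mathrm{Dep}_\theta\ge(1-\theta)\beta/h(Y)>0$.

**Properties II.4 and III.1 (Functional dependence):** By (7),
$$\theta\Big(1-\frac{\kappa}{h(Y)}\Big)\le1-\mathrm{Dep}_\theta(Y|X)\le1-\frac{\kappa}{h(Y)}.$$
With (8) this gives (6) for every $\theta\in[0,1)$. The upper bound yields II.4. The lower bound yields III.1 when $\theta>0$.

**Property II.1 (Asymmetry):** As in [2], take $X$ uniform on $\{1,2,3,4\}$ and $Y=X\bmod2$. Then $\mathrm{Dep}_\theta(Y|X)=1$, whereas (7) gives $\mathrm{Dep}_\theta(X|Y)\le h(Y)/h(X)=2/3$.

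**Property II.5 (Unambiguity):** Let $X=Y_S$. Conditioning on $S$ shows that
$$\Delta_{X,Y_i}=p_i\,\Delta_{Y_i,Y_i}$$
on rectangles, and hence on all measurable sets. This has three consequences.

First, $\beta(X,Y_i)=p_ih(Y_i)$.

Second, for $Z=b(Y_i)$ the expression in braces in (3) is $\Delta_{X,Y_i}(\{(x,y):f(x)=b(y)\})$. Hence $\kappa(X,Y_i)=p_i\kappa(Y_i,Y_i)=p_ih(Y_i)$, where the last step uses (8).

Third,
$$\mathbb P(X\in A\mid Y_i\in B)=\mathbb P(X\in A)+\frac{\Delta_{X,Y_i}(A\times B)}{\mathbb P(Y_i\in B)},$$
so $\eta(X|Y_i)=p_i\eta(Y_i|Y_i)\le p_i$. The second entry of (2) is therefore at most $p_ih(Y_i)$.

It follows that $J=\kappa=p_ih(Y_i)$, and so $\mathrm{Dep}_\theta(Y_i|X)=p_i$.

**Properties II.7 and II.8 (Functions of the arguments):** By Lemma 1, no ingredient of $J$ increases when a function is applied to either argument. Applying this to an isomorphism and to its inverse shows that $J$ and $h$ are invariant. By its definition, $\kappa$ is invariant under isomorphisms and does not increase when a function is applied to $X$.

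**Properties III.2 and III.3 for $\theta=0$ (Discretization and symmetry):** By Lemma 1, $h$ and all other ingredients of $J$ converge along exhausting sequences. Since $J$ is symmetric, III.3 holds with $H=h$.

**Property III.4 for $\theta=0$ (Normal pairs):** The cases $\rho=0$ and $|\rho|=1$ follow from II.3 and II.4. By II.7 we may assume standard marginals and $0<\rho<1$. Then $h(X)=h(Y)=1$ and $r=\rho$.

Take $A=(0,\infty)$, $B=(t,\infty)$ and $B'=(-\infty,-t)$, and let $t\to\infty$. This gives $\eta(X|Y)=\eta(Y|X)=1$. Finally, (1) gives $a^2>1-\rho^2$, so Le Cam's inequality $\beta\le\sqrt{1-a^2}$ gives $\beta<\rho$. Hence $J=\rho$.

**The value 1 for $\theta=0$:** If the second entry of (2) equals $h(Y)$, then $r=1$. The joint law and the product law are then mutually singular, so $\beta=1=h(Y)$. Thus $J=h(Y)$ if and only if $\beta=h(Y)$. ∎

The constants in (6) cannot be improved by any function $D$ satisfying II.3. Two independent fair coins have $\mathrm{Err}=1/2$ and $1-D=1$, so the factor 2 is needed. A normal pair with $\rho=1/2$ has $\mathrm{Err}=1$ and $1-D<1$, so the lower constant must be below 1. Theorem 1 achieves every lower constant below 1.

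## 6. Maximality of the Lists and Uniqueness of the BP Function

Since $0\le\mathrm{Dep}_0-\mathrm{Dep}_\theta\le\theta$, functions with III.1 come uniformly as close as we like to a function with III.2–4. Nevertheless, none of III.2–4 can hold exactly alongside III.1.

Call a standard Borel pair $(X,Y)$ *unpredictable* if $\mathbb P(f(X)=Y)=0$ for every measurable $f$.

**Theorem 2.** *Suppose that $D$ satisfies II.2, II.4, II.7, II.8 and at least one of III.2, III.3, III.4 on standard Borel pairs. Then $D(Y|X)=1$ for some unpredictable pair.*

*Consequently, a subset of III.1–4 can be satisfied together with II.1–8 if and only if it omits III.1 or consists of III.1 alone.*

The second statement follows from the first and Theorem 1. The first is proved in Appendix A.3. The idea is to attach infinitely many noisy observations to one variable $Y$, each after a different relabelling of its values. The scores of these observations tend to 1, but the relabellings prevent even all of them together from identifying $Y$.

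What, then, singles out the BP function? Say that $D$ is *linear under mixing* if
$$D\big(Y\,|\,(T,X_T)\big)=(1-t)D(Y|X_0)+tD(Y|X_1)\tag{9}$$
whenever $T$ is a Bernoulli($t$) variable independent of $(X_0,X_1,Y)$. The BP function has this property, because total variation adds over the slices $T=0$ and $T=1$.

**Theorem 3.** *On standard Borel pairs, the BP function is the only dependency function that satisfies II.1–8, III.2 and III.3 and is linear under mixing.*

The proof is in Appendix A.4. Linearity cannot be omitted, as $\mathrm{Dep}_0$ shows.

## 7. Discussion and Further Research

The eight properties of [2] leave room for either of the two requirements discussed in the introduction, but a user must choose between them. To decide whether a variable is redundant, $\mathrm{Dep}_\theta$ with $\theta>0$ is suitable, because (6) turns a high score into a bound on the prediction error. For comparison with correlations, $\mathrm{Dep}_0$ is suitable. On pairs of continuous RVs it is symmetric and satisfies all seven of Rényi's postulates.

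Our results concern population values, and we have not constructed estimators. Theorem 2 does bear on the binning procedure recommended in [2]. For a function with II.1–8 and III.1, refining the bins cannot always recover the true score, even when the cell probabilities are known exactly.

Theorem 3 shows that III.2–4 cannot all be combined with II.1–8 and linearity under mixing. We do not know whether this becomes possible when III.3 is dropped.

## Appendix A

### Notation

A *quantization* of a RV is a finite-valued measurable function of it. We write $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. Let $C=\{0,1\}^{\mathbb N}$, with the fair coin-tossing measure $\lambda$. By the isomorphism theorem for measures [12, Theorem 17.41], every continuous RV is mapped by some isomorphism to a RV on $C$ with law $\lambda$.

### A.1 Properties of the symmetric part

The facts about $\beta$ and $h$ below are essentially those of [2]. We include a proof that needs no assumption on the atoms of $Y$.

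**Lemma 1.**

*(a) The quantities $\beta,h,\eta,r$ do not increase when a measurable function is applied to an argument. They converge along exhausting sequences to their values at the original RVs.*

*(b) $h(Y)=\sup_Z\big(1-\sum_z\mathbb P(Z=z)^2\big)$, where $Z$ ranges over quantizations of $Y$. In particular, $h(Y)>0$ if and only if $Y$ is nontrivial. For standard Borel $Y$, $h(Y)=\mathbb P(Y\ne Y')$.*

*(c) $\beta(X,Y)\le\min\{h(X),h(Y)\}$.*

*Proof.* (a) Let $p,q\le1$ be the densities of the joint law and the product law with respect to their sum $m$. Then
$$\beta=\tfrac12\int|p-q|\,dm,\qquad a=\int\sqrt{pq}\,dm.$$
Applying functions to $X$ and $Y$ replaces $p,q$ by conditional expectations under $m$. By Jensen's inequality, $\beta$ does not increase and $a$ does not decrease. Along exhausting sequences these conditional expectations are bounded martingales converging to $p,q$, so both integrals converge. This covers $\beta$, $h$ and $r$.

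For $\eta$, applying functions restricts the sets in the supremum. Any fixed $A,B,B'$ can be approximated in measure by unions of cells of the $n$th partitions. The corresponding conditional probabilities then converge, which gives convergence of $\eta$.

(b) For standard Borel $Y$, the measure $\Delta_{Y,Y}$ is nonnegative on the diagonal and nonpositive off it. Hence $h(Y)=1-\mathbb P(Y=Y')$.

In general, every product-measurable set can be approximated under $m$ by a finite union of rectangles. So $\beta(X,Y)$ is the supremum of $\beta$ over pairs of quantizations. When $X=Y$, part (a) lets us replace two quantizations by their common refinement. This proves the formula.

(c) By the preceding approximation and (a), it suffices to treat finite $X,Y$. With $m_y=\mathbb P(Y=y)$,
$$\beta(X,Y)=\sum_y\sup_A\mathbb E\big[\mathbf 1_A(X)(\mathbf 1_{\{Y=y\}}-m_y)\big]\le\sum_ym_y(1-m_y)=h(Y).$$
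The bound by $h(X)$ follows by symmetry. ∎

### A.2 Properties of the prediction part

**Faithful RVs exist.** Choose quantizations $Z_k$ of $Y$ with $h(Z_k)\to h(Y)$, and code the sequence $(Z_k)$ injectively by one real number. This RV is faithful by Lemma 1(a).

**The definitions agree.** Let $Y$ be real and let $Z=b(Y)$ be faithful, with $Z'=b(Y')$. The event $\{Y=Y'\}$ is contained in $\{Z=Z'\}$ and has the same probability, so the two coincide a.s. Using the predictor $b\circ f$ gives $\mathrm{Err}(Z|X)\le\mathrm{Err}(Y|X)$.

The same coincidence shows that $\mathbb P(Z=b(y))=\mathbb P(Y=y)$ at every point mass $y$ of $Y$. It also shows that
$$N=\{y:\mathbb P(Y=y)=0<\mathbb P(Z=b(y))\}$$
is $\mu_Y$-null. Given $f$, put $g=b\circ f$ where $f\notin N$. Elsewhere, let $g$ be a fixed real number that is not a point mass of $Z$. Then
$$\mathbb P(g(X)=Z)\ge\mathbb P(f(X)=Y),\qquad \mathbb P(g(X)=Z')=\mathbb P(f(X)=Y').$$
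Hence $\kappa(X,Z)\ge\kappa(X,Y)$, and both extrema in (5) are attained at $Z=Y$.

**Lemma 2.** *For nontrivial $Y$, we have $0\le\kappa\le\beta$, and (8) holds. Moreover, $\mathrm{Err}(Y|X)=0$ if and only if $Y$ is determined by $X$.*

*Proof.* First let $Y$ be real. The expression in braces in (3) is the $\Delta_{X,Y}$-measure of the graph of $f$, and it vanishes for constant $f$. So $0\le\kappa\le\beta$.

The two events in (3) coincide on $\{Y=Y'\}$. Therefore
$$1-\frac{\mathbb P(f(X)=Y)-\mathbb P(f(X)=Y')}{h(Y)}
=\mathbb P(f(X)\ne Y\mid Y\ne Y')+\mathbb P(f(X)=Y'\mid Y\ne Y').$$
The last term lies between 0 and the term before it. Taking infima over $f$ gives (8).

Let $m_*=\sup_y\mathbb P(Y=y)<1$. Then
$$\mathbb P(f(X)\ne Y,\ Y\ne Y')\ge(1-m_*)\,\mathbb P(f(X)\ne Y).$$
If $\mathrm{Err}(Y|X)=0$, we can thus choose $f_k$ with $\mathbb P(f_k(X)\ne Y)\le2^{-k}$. By Borel–Cantelli, $Y=\lim_kf_k(X)$ a.s. The converse is immediate.

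For general $Y$, apply the inequalities to each faithful $Z$. They pass to the extrema in (5), because $h(Z)=h(Y)$ and $\beta(X,Z)\le\beta(X,Y)$.

If $Y$ is determined by $X$, so is every faithful $Z$, and $\mathrm{Err}(Y|X)=0$. Conversely, suppose $\mathrm{Err}(Y|X)=0$. For faithful $Z$ and measurable $B$, a real coding of $(Z,\mathbf 1_B(Y))$ is also faithful, and is therefore determined by $X$. Hence $\{Y\in B\}$ a.s. equals an event in $\sigma(X)$. ∎

### A.3 Dependency 1 at an unpredictable pair

**Lemma 3.** *Let $D$ satisfy II.7 and II.8. Let $(X_n,Y_n)$, $n\ge1$, be standard Borel pairs with $Y_n$ continuous and $\mu_{X_n,Y_n}\ll\mu_{X_n}\times\mu_{Y_n}$. Then there is an unpredictable pair $(X,Y)$ such that*
$$D(Y|X)\ge D(Y_n|X_n)\quad\text{for all }n.$$

*Proof.* By II.7 we may assume that each $Y_n$ has law $\lambda$ on $C$. Let $\nu_n$ be the law of $X_n$, and let $q_n(x,y)$ be the joint density with respect to $\nu_n\times\lambda$. After a change on a null set of $y$, we have $\int q_n(x,y)\,\nu_n(dx)=1$ for every $y$.

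Integrating out all but the first $k$ coordinates of $y$ gives a martingale in $k$ that converges to $q_n$ in $L^1$. So for some $k_n$, the resulting density $\bar q_n$ depends only on $x,y_1,\dots,y_{k_n}$ and satisfies
$$\|q_n-\bar q_n\|_{L^1(\nu_n\times\lambda)}\le2^{-n}.\tag{10}$$

*Construction.* Define $g_n:C^2\to C$ by
$$g_n(v,w)=(v_1,\dots,v_{k_n},\,w_1,v_{k_n+1},\,w_2,v_{k_n+2},\dots).$$
This is an isomorphism that carries $\lambda\times\lambda$ to $\lambda$. Let $Y=(V,W)$ have law $\lambda\times\lambda$. Given $Y=(v,w)$, draw $\xi_1,\xi_2,\dots$ independently, with $\xi_n$ having law
$$K_n(v,w)=q_n(\cdot,g_n(v,w))\,\nu_n.$$
Put $X=(\xi_n)_{n\ge1}$. The pair $(\xi_n,g_n(Y))$ has the law of $(X_n,Y_n)$. By II.8 and II.7,
$$D(Y|X)\ge D(Y|\xi_n)=D(g_n(Y)|\xi_n)=D(Y_n|X_n).$$

*Unpredictability.* Let $L_n(v)=\bar q_n(\cdot,v)\,\nu_n$. Since $g_n(v,w)$ and $v$ share their first $k_n$ coordinates, (10) gives
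$$\mathbb E\,d_{TV}\big(K_n(V,W),L_n(V)\big)\le2^{-n}.$$
Fix $N$ and consider three laws for $(X,V,W)$:

- $P$ is the law just constructed.
- $P_N$ is obtained from $P$ by replacing $K_n$ with $L_n$ for $n>N$.
- $Q_N$ is obtained from $P_N$ by also replacing $K_n$ with $\nu_n$ for $n\le N$.

The total variation distance between product measures is at most the sum of the distances between their factors. Applying this conditionally on $(V,W)$ gives $d_{TV}(P,P_N)\le2^{-N}$. Moreover, $P_N\ll Q_N$, with density $\prod_{n\le N}q_n(\xi_n,g_n(V,W))$.

Under $Q_N$, the continuous RV $W$ is independent of $X$. For any measurable $f$, the event $\{f(X)=(V,W)\}$ is therefore $Q_N$-null, and so also $P_N$-null. Its $P$-probability is at most $2^{-N}$ for every $N$, and hence is zero. ∎

*Proof of Theorem 2.* We treat the three properties in turn.

**If III.4 holds,** apply Lemma 3 to normal pairs with correlations $n/(n+1)$. By II.2, the resulting unpredictable pair has dependency 1.

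**If III.2 holds,** let $U$ have law $\lambda$, and let $U^{(m)}$ denote its first $m$ coordinates. For fixed $m$, III.2 gives $D(U^{(n)}|U^{(m)})\to D(U|U^{(m)})$ as $n\to\infty$. Choose a strictly increasing sequence $n_m$ such that
$$\big|D(U^{(n_m)}|U^{(m)})-D(U|U^{(m)})\big|<1/m.$$
By III.2 and II.4, $D(U^{(n_m)}|U^{(m)})\to D(U|U)=1$. Thus $D(U|U^{(m)})\to1$. The law of $(U^{(m)},U)$ has density at most $2^m$ with respect to the product of its marginals. Lemma 3 and II.2 now give the claim.

**If III.3 holds,** note that any two continuous laws are the marginals of a pair of RVs that determine each other. By II.4, $H$ therefore takes the same value at all continuous laws. For independent $V,W$ with law $\lambda$, it follows that
$$D\big((V,W)\,|\,V\big)=D\big(V\,|\,(V,W)\big)=1,$$
and the pair $X=V$, $Y=(V,W)$ is unpredictable. This last case is the familiar obstruction for symmetric measures [14]. ∎

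### A.4 Uniqueness of the BP function

*Proof of Theorem 3.* The BP function has the stated properties. Let $D$ be any function that has them. Put $I(X,Y)=H(Y)D(Y|X)$, with $I=0$ for trivial $Y$. By III.3 and II.3, $I$ is symmetric.

**Step 1: Randomization.** Taking $X_0=X_1$ in (9) shows that appending an independent coin to $X$ does not change $D(Y|X)$. A Markov kernel between finite sets can be simulated with finitely many such coins. By II.8, passing a finite $X$ through such a kernel cannot increase $D(Y|X)$.

**Step 2: One binary variable.** Let $Y\in\{0,1\}$ be nontrivial. Let $X$ be finite, with conditional laws $P_0,P_1$ given $Y$, and put $p=d_{TV}(P_0,P_1)$.

The indicator $X'=\mathbf 1\{P_1(X)>P_0(X)\}$ has conditional success probabilities $b$ and $b+p$, for some $b$. The law of $(X',Y)$ thus arises by selecting $Y$ with probability $p$ and a suitable independent coin otherwise. By II.5 and II.8, $D(Y|X)\ge p$.

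Conversely, write $P_y=pQ_y+(1-p)Q$ with probability laws $Q_0,Q_1,Q$. Then $X$ is obtained by a Markov kernel from the RV that equals $Y$ with probability $p$ and equals 2 otherwise. By II.5 and Step 1, $D(Y|X)\le p$.

The same argument applies to the BP function, so $D=\mathrm{BP}$ for these pairs. Hence $I=(H(Y)/h(Y))\,\beta$. Any two nontrivial Bernoulli laws admit a dependent coupling, so symmetry shows that $H/h$ is constant on these laws. Rescale $H$ to make this constant 1. Then $I=\beta$ whenever one RV is binary and the other is finite.

**Step 3: Uniform $Y$.** Let $Y$ be uniform on $\{1,\dots,n\}$, $n\ge2$, and let $X$ be finite. As in Blackwell's comparison of experiments [3], we describe $X$ by its posterior probabilities. Put
$$\Sigma=\Big\{v\in\mathbb R^n:\sum_iv_i=0,\ v_i\ge-\tfrac1n\Big\},\qquad\|v\|=\tfrac12\sum_i|v_i|.$$
Let $\tau$ be the law of $v(X)=(\mathbb P(Y=i\mid X)-1/n)_{i\le n}$. Then $\beta(X,Y)=\int\|v\|\,d\tau$.

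Since $X$ and $Y$ are conditionally independent given $v(X)$, Step 1 gives $I(X,Y)=I(v(X),Y)$. The joint law of the latter pair is $\tau(\{v\})(v_i+1/n)$. So $I(X,Y)$ is a function $L(\tau)$, and every finitely supported probability measure on $\Sigma$ with mean zero occurs as $\tau$.

By (9), $L$ is affine. Extend it homogeneously to the cone generated by these measures, then to their differences, and then linearly to all finitely supported signed measures on $\Sigma$. With $\varphi(v)=L(\delta_v)$, we obtain
$$I(X,Y)=\int\varphi\,d\tau.$$
By II.7, averaging $\varphi$ over coordinate permutations preserves this formula. We may therefore take $\varphi$ to be permutation invariant. By II.3, $\varphi(0)=0$.

Let $v\ne0$ and $s>0$, with $v,-sv\in\Sigma$. Step 2, applied to the mean-zero law on these two points, gives
$$\varphi(v)+\varphi(-sv)/s=2\|v\|.$$
Replacing $(v,s)$ by $(tv,s/t)$ shows that $\varphi(tv)=t\varphi(v)$ for $0<t\le1$. Thus $\varphi$ extends to a positively homogeneous function on the hyperplane $\sum_iv_i=0$, and
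$$\varphi(v)+\varphi(-v)=2\|v\|.\tag{11}$$

For small $u,v$, let $X$ have three equally likely values with vectors $u$, $v$ and $-u-v$. Merging the first two values and using II.8 gives $\varphi(u+v)\le\varphi(u)+\varphi(v)$. By homogeneity this holds for all $u,v$ in the hyperplane.

Let $e_i$ be the unit vectors. Permutation invariance and (11) give $\varphi(e_i-e_j)=1$ for $i\ne j$. Every nonzero $v$ in the hyperplane can be written as
$$v=\sum_{i,j}\frac{v_i^+v_j^-}{\|v\|}\,(e_i-e_j),$$
with nonnegative coefficients summing to $\|v\|$. Hence $\varphi(v)\le\|v\|$, and (11) forces equality. So $I=\beta$ for uniform $Y$ and finite $X$. Taking $X=Y$ gives $H(Y)=h(Y)$, and thus $D=\mathrm{BP}$ for these pairs.

**Step 4: General pairs.** A continuous $Y$ has an exhausting sequence of uniform RVs, by the isomorphism theorem. Step 3 and III.2 therefore give $D(Y|X)=\beta(X,Y)$ for continuous $Y$ and every standard Borel $X$.

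Now let $Y$ be any nontrivial standard Borel RV. Let $\tilde X=(X,U)$, where $U$ has law $\lambda$ and is independent of $(X,Y)$. Step 1 and III.2 give $D(Y|\tilde X)=D(Y|X)$. Also $\beta(\tilde X,Y)=\beta(X,Y)$.

The RV $\tilde X$ is continuous, and we saw in Appendix A.3 that $H$ has a single value $c$ on continuous laws. Hence
$$H(Y)D(Y|X)=c\,D(\tilde X|Y)=c\,\beta(X,Y).$$
Taking $X=Y$ gives $H(Y)=c\,h(Y)$. Therefore $D=\mathrm{BP}$. ∎

## References

[1] Ansari, J., Langthaler, P. B., Fuchs, S. and Trutschnig, W. (2023). Quantifying and estimating dependence via sensitivity of conditional distributions. arXiv:2308.06168.

[2] Berkelmans, G., Bhulai, S., van der Mei, R. and Pries, J. (2022). The BP dependency function: a generic measure of dependence between random variables. arXiv:2203.12329. Journal version: *J. Appl. Prob.* **60** (2023), 1115–1135. Our labels follow the arXiv version.

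[3] Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* **24**, 265–272.

[4] Borgonovo, E., Figalli, A., Ghosal, P., Plischke, E. and Savaré, G. (2025). Convexity and measures of statistical association. *J. R. Statist. Soc. B*.

[5] Chatterjee, S. (2021). A new coefficient of correlation. *J. Amer. Statist. Assoc.* **116**, 2009–2022.

[6] Dette, H., Siburg, K. F. and Stoimenov, P. A. (2013). A copula-based non-parametric measure of regression dependence. *Scand. J. Statist.* **40**, 21–41.

[7] Dobrushin, R. L. (1956). Central limit theorem for nonstationary Markov chains. I. *Theory Prob. Appl.* **1**, 65–80.

[8] Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Z. Angew. Math. Mech.* **21**, 364–379.

[9] Geenens, G. and Lafaye de Micheaux, P. (2022). The Hellinger correlation. *J. Amer. Statist. Assoc.* **117**, 639–653. arXiv:1810.10276.

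[10] Goodman, L. A. and Kruskal, W. H. (1954). Measures of association for cross classifications. *J. Amer. Statist. Assoc.* **49**, 732–764.

[11] Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd edn. Springer. (General reference for the martingale and measure-theoretic facts used in the appendix.)

[12] Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

[13] Kim, Y., Moon, H. and Jung, S. (2026). An association measure for mixed-type variables. arXiv:2607.26508.

[14] Li, H. (2015). On nonsymmetric nonparametric measures of dependence. arXiv:1502.03850.

[15] Móri, T. F. and Székely, G. J. (2019). Four simple axioms of dependence measures. *Metrika* **82**, 1–16.

[16] Peirce, C. S. (1884). The numerical measure of the success of predictions. *Science* **4**, 453–454.

[17] Rényi, A. (1959). On measures of dependence. *Acta Math. Acad. Sci. Hungar.* **10**, 441–451.

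[18] Roudaki, P., Gavioli-Akilagun, S., Kalinke, F., Azadkia, M. and Szabó, Z. (2026). Kernel integrated $R^2$: a measure of dependence. arXiv:2602.22985.

[19] Ruankong, P., Santiwipanont, T. and Sumetkijakan, S. (2013). Shuffles of copulas and a new measure of dependence. *J. Math. Anal. Appl.* **398**, 392–402.

[20] Trutschnig, W. (2011). On a strong metric on the space of copulas and its induced dependence measure. *J. Math. Anal. Appl.* **384**, 690–705.
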